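# FEEDING EXTRAPOLATED POINTS BACK INTO THE GLOBALIZED NEWTON METHOD AT SIMPLE SINGULAR SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The linesearch Newton method with extrapolation evaluates the residual after a doubled step, but never continues from that point. We ask what happens if it does so whenever this residual is smaller than that of the linesearch point, possibly by a prescribed margin. With a Levenberg–Marquardt safeguard, global convergence is retained, and every sequence converging to a 2-regular solution of corank one converges multistep quadratically. No identification of the singularity is needed. For generic solutions of this kind in dimension at least two, a sufficiently strict margin, and an asymptotically dense set of starting points, we determine the number of iterations needed to reach residual $\varepsilon$ up to a bounded term. It is either $2\log_2\log_2(1/\varepsilon)$ or $2\log_2\log_2(1/\varepsilon)+\log^*(1/\varepsilon)$, where $\log^*$ is the iterated logarithm. The spectral radius of an explicit operator decides between the two.

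**Key words:** Nonlinear equation; Newton method; singular solution; 2-regularity; extrapolation; overrelaxation; linesearch; superlinear convergence.

**AMS subject classifications:** 65H10, 65H20.

## 1 Introduction

We consider the equation

$$\Phi(u)=0, \tag{1.1}$$

with a smooth mapping $\Phi:\mathbb R^p\to\mathbb R^p$, and methods that move from an iterate $u^k$ along a solution $v^k$ of

$$\Phi(u^k)+\Phi'(u^k)v=0. \tag{1.2}$$

Let $\bar u$ be a solution at which $\Phi'(\bar u)$ is singular and $\Phi$ is 2-regular in some null direction. Griewank [8] showed that unit steps converge to $\bar u$ with ratio $1/2$ from a large starlike set of starting points. Fischer, Izmailov and Solodov [3] showed that, from such a set, the Armijo linesearch ultimately accepts these steps.

The ratio $1/2$ suggests doubling the step, and there are two classical ways to do so [7, 9]. Extrapolation forms the auxiliary points $\hat u^{k+1}=u^k+2v^k$ and leaves the main sequence alone. This is safe, but the rate remains linear in general. (Guo and Lancaster [10] use such trial points for Riccati equations.) Overrelaxation changes the main sequence on a fixed schedule. Under suitable local assumptions, doubling every third step gives 3-step quadratic convergence [9], and almost doubling every second step gives a 2-step order between one and two, as in the method of Kelley and Suresh [13].

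Both techniques were placed in a linesearch framework in [4], which is our starting point. There, overrelaxation is switched on by a heuristic test for the singular convergence pattern. Because such a test can fail, the authors doubt that globalized overrelaxation admits a full justification.

Their extrapolated algorithm, however, already computes both $\|\Phi(u^{k+1})\|$ and $\|\Phi(\hat u^{k+1})\|$, the latter only for the stopping test. *What happens if it continues from the better of the two points?* This requires no further evaluations and no schedule. The difficulty is that a doubled step destroys the pattern on which the existing analysis rests. It may even land where (1.2) has no solution.

We answer the question for simple singular solutions, that is, 2-regular solutions of corank one. Theorem 3.1 shows that, with a Levenberg–Marquardt safeguard, every sequence converging to such a solution does so multistep quadratically. No starting points or directions of approach are excluded.

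Theorem 4.1 finds the schedule that the method selects. It needs $p\ge2$, generic conditions on the second and third derivatives, starting points in an asymptotically dense set, and a sufficiently strict margin in the comparison. One problem-independent margin always qualifies. The R-order is then exactly $\sqrt2$, which exceeds the orders guaranteed for the two schedules above. Unit and doubled steps either ultimately alternate, or alternate with infinitely many extra unit steps, whose positions grow like a tower of exponentials.

Other fast methods are known near singular solutions. Kelley's scheme [12] uses one Jacobian and two linear solves per iteration and attains any order below $(1+\sqrt5)/2$. Mannel [15] extended it to a starlike domain of density one. There are also tensor methods [2], Anderson acceleration [1], quadratically convergent methods using second derivatives and a rank decision [14], and a superlinear homotopy endgame for corank-one roots of any multiplicity [11]. Some of these gain more per Jacobian than our method. Their rate results are local, whereas Theorem 3.1 covers every run of a monotone globalized method that converges to a simple singular solution. We know of no earlier result of this kind for overrelaxation, nor of an iteration count like that in Theorem 4.1.

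Section 2 introduces coordinates and basic estimates. Section 3 presents the algorithm and its convergence properties. Section 4 derives the iteration counts.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, and $r=r(u)=\|\Phi(u)\|$. We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ if also $B\lesssim A$. Local estimates refer to $u\ne\bar u$ close to $\bar u$.

As in [4], a set $U$ is *starlike* with respect to $\bar u$ if it contains $\bar u+t(u-\bar u)$ whenever $u\in U$ and $t\in(0,1]$. It is *asymptotically dense* if the directions of the rays from $\bar u$ that meet $U$ form an open dense set.

Throughout, $\Phi$ is continuously differentiable. A solution $\bar u$ is called *simple singular* if $\Phi$ has a Lipschitz-continuous second derivative near $\bar u$, the space $\ker\Phi'(\bar u)$ is spanned by one vector $\bar v\neq0$, and

$$e:=\tfrac12\Phi''(\bar u)[\bar v,\bar v]\notin Y:=\operatorname{im}\Phi'(\bar u).$$

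The last condition is 2-regularity in the direction $\bar v$. Scale $\bar v$ so that $\|e\|=1$, and let $\psi$ be the linear functional vanishing on $Y$ with $\psi(e)=1$. We identify $u$ with its coordinates

$$x=\tfrac12\psi\big(\Phi''(\bar u)[\bar v,u-\bar u]\big)\in\mathbb R,\qquad y=\Phi'(\bar u)(u-\bar u)\in Y,$$

and put $|u|=|x|+\|y\|\asymp\|u-\bar u\|$. Write $\Phi=fe+g$ with $f$ scalar and $g\in Y$. Then

$$f=x^2+\delta(y)+O(|u|^3),\qquad g=y+xMy+q(y)+O(|u|^3), \tag{2.1}$$

where $M:Y\to Y$ is linear and $\delta,q$ are homogeneous quadratic. Consequently,

$$\Phi(u)=x^2e+y+O(|u|r),\qquad r\asymp x^2+\|y\|,\qquad r\lesssim|u|\lesssim r^{1/2}. \tag{2.2}$$

The partial derivatives satisfy

$$f_x=2x+O(|u|^2),\qquad f_y=O(r),\qquad g_x=O(r),\qquad g_y=I+O(|u|).$$

The Schur complement $s=f_x-f_yg_y^{-1}g_x$ is continuously differentiable, and $s=2x+O(|u|^2)$. The Jacobian is nonsingular exactly when $s\ne0$. By block elimination, any Newton direction $v$ at $u$, with coordinates $(\xi,\zeta)$, satisfies

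$$s\xi=-x^2+O(r^2+|u|^3),\qquad \zeta=-y+O\big(r(|u|+|\xi|)\big). \tag{2.3}$$

Finally, as long as $\alpha\|v\|$ is small,

$$\Phi(u+\alpha v)=(1-\alpha)\Phi(u)+O(\alpha^2\|v\|^2). \tag{2.4}$$

## 3 Feedback and globalization

The following is [4, Algorithm 3.1] with the safeguard of [4, Remark 3.1]. Only Step 4 is new. Put $r_k=r(u^k)$ and $\varphi=r^2/2$, and for a parameter $\kappa\in[0,1]$ define

$$\chi(u)=\max\left\{\kappa,\ \frac1{\log_2\log_2(4+1/r(u))}\right\}\in(0,1].$$

**Algorithm 3.1** Fix $C>0$, $\tau>0$, $\sigma\in(0,1/4]$, $\theta\in(0,1/2]$ and $\kappa\in[0,1]$. Take $u^0\in\mathbb R^p$ and $k=0$.

1. If $\varphi'(u^k)=0$, stop.
2. Find a solution $v^k$ of (1.2). If there is none, or if $\|v^k\|>\max\{C,r_k^{-\tau}\}$, go to Step 5.
3. Let $\beta_k$ be the largest $\beta\in\{1,\theta,\theta^2,\dots\}$ with $r(u^k+\beta v^k)\le(1-\sigma\beta)r_k$.
4. If
$$r(u^k+2v^k)<\chi(u^k)\,r(u^k+\beta_kv^k), \tag{3.1}$$
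set $\alpha_k=2$. Otherwise set $\alpha_k=\beta_k$. Go to Step 6.
5. With $\rho_k=r_k^2/(1+r_k^2)$, let $v^k$ minimize $\|\Phi(u^k)+\Phi'(u^k)v\|^2+\rho_k\|v\|^2$. Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ with $\varphi(u^k+\alpha v^k)\le\varphi(u^k)+\sigma\alpha\langle\varphi'(u^k),v^k\rangle$.
6. Put $u^{k+1}=u^k+\alpha_kv^k$, replace $k$ by $k+1$, and return to Step 1.

For $\kappa=1$, Step 4 picks the better point. For $\kappa=0$, it demands a margin that tightens slowly as the residual decreases. The values $\sigma=0.01$, $\theta=0.5$, $\tau=2$ used in [4] are allowed.

A step along a Newton direction is called *damped*, *unit* or *doubled* according as $\alpha_k\le1/2$, $\alpha_k=1$ or $\alpha_k=2$. The remaining steps are *safeguard* steps. We first check that the global properties in [4, Theorem 3.1] survive.

**Proposition 3.1** *Algorithm 3.1 is well defined, and every accumulation point of its iterates is stationary for $\varphi$. If Newton directions are used along a convergent subsequence, then $r_k\to0$. If the iterates converge to a nonsingular solution near which $\Phi'$ is Lipschitz-continuous, then all late steps are unit and the rate is quadratic.*

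**Proof.** Both linesearches use descent directions, so they are finite, and $\{r_k\}$ decreases. Suppose that its limit is positive, and consider a convergent subsequence of iterates.

Newton directions used on this subsequence are bounded by Step 2. Hence $\Phi(u^k+\beta v^k)=(1-\beta)\Phi(u^k)+o(\beta)$ uniformly, and $\beta_k$ is bounded away from zero. As $r_{k+1}\le(1-\sigma\beta_k)r_k$, this can happen only finitely often.

For the remaining indices, the matrices $\Phi'(u^k)^T\Phi'(u^k)+\rho_kI$ are bounded and uniformly positive definite. If the limit point were not stationary, each of these steps would eventually reduce $\varphi$ by a fixed amount, which is impossible.

Near a nonsingular solution, $\|v\|\lesssim r$. Then (2.4) gives $r(u+v)=O(r^2)$ and $r(u+2v)=r+O(r^2)$, which proves the last claim. ∎

From now on, $\bar u$ is a simple singular solution. We drop the iteration index and mark the next iterate by $+$. Three observations will be used repeatedly.

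First, by (2.4) there is $c_0>0$ such that $\|v\|^2\le c_0r$ implies $r(u+v)\le r/4$ and $r(u+2v)\ge r/2$. Thus, for a Newton direction,

$$\|v\|^2\le c_0r\quad\Longrightarrow\quad\text{the step is unit}. \tag{3.2}$$

Second, (2.4) shows that the inequality in Step 3 holds for all $\beta\le\min\{1,cr/\|v\|^2\}$ if $c>0$ is small. So the computed value satisfies

$$\beta\gtrsim\min\{1,r/\|v\|^2\}. \tag{3.3}$$

Third, suppose that both ends of a step along a Newton direction are near $\bar u$. Since $r^+\le r$, we have $\alpha|\xi|=|x^+-x|\lesssim r^{1/2}$, and (2.3) gives

$$y^+=(1-\alpha)y+O(r^{3/2}). \tag{3.4}$$

Steps other than unit ones are confined to two thin sets,

$$Z(H)=\{u:\|y\|\le Hx^2\},\qquad S(H)=\{u:|x|\le Hr^{3/2}\}.$$

Near $\bar u$, these sets meet only at $\bar u$.

**Lemma 3.1** *There is $K\ge1$ such that the step is unit at every $u\notin Z(K)\cup S(K)$ close to $\bar u$.*

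**Proof.** Outside $S(K)$ we have $|u|^2\lesssim x^2+r^2=o(|x|)$. Hence $|s|\ge|x|$, and the Newton direction exists. If also $u\notin Z(K)$, then $x^2\lesssim r/K$, and (2.3) gives

$$|\xi|\lesssim|x|+r^2/|x|\lesssim(r/K)^{1/2},\qquad\|\zeta\|\lesssim r,$$

with constants independent of $K$. For large $K$, (3.2) applies. ∎

Put $\eta=y/x^2$ and $\gamma(\alpha)=(1-\alpha)/(1-\alpha/2)^2$. The possible rejection of the unit step in the next lemma is the phenomenon studied in [3].

**Lemma 3.2** *Fix $H>0$. At every $u\in Z(H)$ close to $\bar u$, the Newton direction is used, and the following hold.*

*(a) If the step is doubled, then $\|\eta\|\le\chi(u)/4+O(|x|)$. Otherwise, $\|\eta\|\ge\chi(u)/4-O(|x|)$.*

*(b) If the step is damped, then $\|\eta\|\ge2/3-O(|x|)$ and $\eta^+=\gamma(\alpha)\eta+O(|x|)$. Here $\alpha\ge\underline\alpha$, with $\underline\alpha>0$ independent of $H$. Moreover, $u^+\in Z(H)$ and the next step is not doubled. The number of consecutive damped steps is bounded in terms of $H$.*

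**Proof.** Here $s\neq0$, and (2.3) becomes

$$\xi=-x/2+O(x^2),\qquad\zeta=-y+O(|x|^3). \tag{3.5}$$

So the direction passes Step 2. By (2.2),

$$\frac{r(u)}{x^2}=\|e+\eta\|+O(|x|),\quad\frac{r(u+v)}{x^2}=\frac14+O(|x|),\quad\frac{r(u+2v)}{x^2}=\|\eta\|+O(|x|). \tag{3.6}$$

If $\beta=1$, assertion (a) follows from (3.1). If $\beta<1$, then $r(u)<\frac43r(u+v)$ because $\sigma\le1/4$. Therefore $\|e+\eta\|\le1/3+O(|x|)$ and $\|\eta\|\ge2/3-O(|x|)$. In particular $r(u+2v)>r(u)$, the step is damped, and (a) holds again.

The formula for $\eta^+$ follows from (3.5). For small $x$ we have $\|v\|^2\lesssim r$ with a constant independent of $H$, so (3.3) provides $\underline\alpha$. Since $8/9\le\gamma(\alpha)\le\gamma(\underline\alpha)<1$, a damped step satisfies

$$\tfrac12\le\|\eta^+\|\le\tfrac12\big(1+\gamma(\underline\alpha)\big)\|\eta\|.$$

Together with (a), this proves the remaining claims. ∎

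**Lemma 3.3** *(a) A safeguard step from $u\in S(K)$ close to $\bar u$ gives $r^+\lesssim r^2$.*

*(b) While the iterates are close enough to $\bar u$, at most $\tau+2$ consecutive steps can be damped or doubled steps from points of $S(K)$.*

**Proof.** On $S(K)$ we have $|u|\lesssim r$, so for (a) we can argue as Yamashita and Fukushima [16] do. At $v=\bar u-u$, the function minimized in Step 5 is $O(r^4)$. Its minimizer therefore satisfies $\|v\|\lesssim r$ and $\|\Phi(u)+\Phi'(u)v\|\lesssim r^2$. Hence $r(u+v)\lesssim r^2$ and $\langle\varphi'(u),v\rangle=-r^2+O(r^3)$, and $\alpha=1$ is accepted.

For a step as in (b), (3.2) gives $\|v\|^2>c_0r$. By (2.3), $\|\zeta\|=o(\|v\|)$. Using (2.3) once more, and then (3.3), we obtain

$$|\xi|\asymp\|v\|,\qquad|s|\lesssim r^2/\|v\|,\qquad\alpha|\xi|\gtrsim r/\|v\|.$$

Since $s^+=s+2\alpha\xi+o(\alpha\|v\|)$, it follows that $|s^+|\gtrsim r/\|v\|$. If the next step is of the same kind, then

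$$\|v^+\|\lesssim(r^+)^2/|s^+|\lesssim(r^+)^2\|v\|/r.$$

Thus $\nu=\|v\|/r^{1/2}$ satisfies $\nu^+\lesssim r\nu$. But each such step has $\sqrt{c_0}<\nu\le r^{-\tau-1/2}$, the upper bound coming from Step 2. For small $r$, there cannot be $\lceil\tau\rceil+2$ of them in a row. ∎

**Theorem 3.1** *Let $\bar u$ be a simple singular solution, and fix any parameters allowed in Algorithm 3.1. Then there is an integer $m$ such that every infinite sequence generated by the algorithm and converging to $\bar u$ satisfies*

$$\|u^{k+m}-\bar u\|\le\|u^k-\bar u\|^2,\qquad r_{k+m}\le r_k^2$$

*for all large $k$.*

*If $r$ is bounded away from zero outside each neighborhood of $\bar u$, then from every starting point close to $\bar u$ the algorithm either terminates at $\bar u$ or generates such a sequence.*

**Proof.** Suppose that the iterates stay in a small neighborhood of $\bar u$. Call iteration $k$ *productive* if $r_{k+2}\le r_k^{4/3}$. By Lemmas 3.1–3.3, safeguard steps are productive.

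Unit steps are productive as well. Indeed, (3.4) gives $\|y_{k+1}\|\lesssim r_k^{3/2}$. If $r_{k+1}\le r_k^{4/3}$, there is nothing to prove. Otherwise $\|y_{k+1}\|\lesssim r_{k+1}^{9/8}$, so $x_{k+1}^2\asymp r_{k+1}$ and

$$\|\eta_{k+1}\|+|x_{k+1}|\lesssim r_{k+1}^{1/8}=o\big(\chi(u^{k+1})\big).$$

By Lemma 3.2(a), the next step is doubled. Then (3.6) gives $r_{k+2}\lesssim\|y_{k+1}\|+|x_{k+1}|^3\lesssim r_k^{3/2}$, as required.

An unproductive iteration is therefore of one of three types:

- (I) a doubled step from $Z(K)$;
- (II) a damped or doubled step from $S(K)$;
- (III) a damped step from $Z(K)$.

Consider a run of consecutive unproductive iterations. After type (I), (3.5) gives $x^+=O(x^2)$. If $u^+\in Z(K)$, then $r^+\lesssim r^2$ and the iteration was productive. So type (I) can be followed only by type (II).

For type (II), we have $|1-\alpha|\ge1/2$ and $\|y\|=(1+o(1))r$. Hence (3.4) gives $\|y^+\|\ge(1/2-o(1))r^+$. At the start of a step of type (I), on the other hand, Lemma 3.2(a) and (3.6) give $\|y\|\le(1/3+o(1))r$. So type (II) cannot be followed by type (I).

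By Lemma 3.2(b), type (III) can be followed only by type (III).

The run thus consists of at most one step of type (I), then at most $\tau+2$ steps of type (II), then boundedly many of type (III). Consequently, $r_{k+n}\le r_k^{4/3}$ for a fixed integer $n$. Since $(4/3)^5>4$, the last relation in (2.2) proves the first assertion with $m=5n$.

Under the additional assumption, monotonicity of the residual keeps the iterates near $\bar u$, and the same argument gives $r_k\to0$ for an infinite sequence. Termination at a nearby $u\neq\bar u$ is impossible. Indeed, a Newton direction exists outside $S(K)$, while on $S(K)$ we have $\langle\varphi'(u),\bar u-u\rangle=-r^2+O(r^3)$. ∎

**Remark 3.1** The theorem does not extend to all 2-regular solutions of higher corank. The mapping $(u_1^2+u_2^3,\ u_1u_2)$ has corank two at $0$ and is 2-regular in the direction $(1,0)$. On the line $u_1=0$ its Newton direction is $(0,-u_2/3)$, so convergence along this line is linear.

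The choice of safeguard also matters. For $(u_1^2+u_2^2,\ u_2/2)$, the origin is simple singular, and (1.2) is unsolvable when $u_1=0\ne u_2$. Gradient steps stay on this line and converge with ratio $3/4$.

## 4 Iteration counts

Let $\Phi$ now be four times continuously differentiable near $\bar u$. Define $a\in\mathbb R$ and $b\in Y$ by

$$\tfrac16\Phi'''(\bar u)[\bar v,\bar v,\bar v]=ae+b,$$

and assume that

$$a\ne0,\qquad b\ne0,\qquad M\text{ is nonsingular}. \tag{4.1}$$

In particular, $p\ge2$. We describe a point by $x$ and its slope $w=y/x$. With $M,\delta,q$ from (2.1), put

$$h(w)=\frac{2(1-\delta(w))Mw+4q(w)}{(1+\delta(w))^2},\qquad R(w)=-\frac2ah(w),\qquad\Lambda=R'(0)=-\frac4aM.$$

The map $R$ will describe the change of slope over a unit step followed by a doubled one. Cyclic use of the multipliers 1 and 2, and its analysis by Taylor expansion, go back to Griewank [7, 9]. We claim no novelty for the next lemma or for the resulting linearization of strict alternation.

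**Lemma 4.1** *(a) Let $w$ range over a compact set on which $1+\delta(w)\ne0$. A unit step from $(x,xw)$ gives $|x^+|\asymp|x|$ and $\eta^+=h(w)+O(|x|)$.*

*(b) A doubled step from $u\in Z(H)$ gives a point with*

$$|\tilde x|\asymp x^2,\qquad\tilde w=-\frac2a\eta+O(|x|).$$

*(c) A unit step from $u\in Z(H)$ is followed by a doubled step, and the two give a point with*

$$|\tilde x|\asymp x^2,\qquad\tilde w=-\frac xa\big(4M\eta+3b+O(|x|)\big).$$

**Proof.** Take $\bar u=0$, and let $\Phi_2,\Phi_3$ be the quadratic and cubic Taylor terms of $\Phi$. By (1.2) and Euler's identity,

$$\Phi'(u)(u+v)=\Phi_2+2\Phi_3+O(|u|^4),\qquad\Phi'(u)(u+2v)=-y+\Phi_3+O(|u|^4). \tag{4.2}$$

For bounded $w$ we have $r\lesssim|x|$ and

$$\Phi_3=x^3(ae+b)+O(x^2r),\quad g_x=My+3bx^2+O(|x|r),\quad g_y=I+xM+O(r).$$

The first system in (4.2) gives $sx^+=x^2+\delta(y)+O(|x|^3)$ and

$$g_yy^+=xMy+q(y)+2bx^3-g_xx^+ +O(x^2r).$$

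Therefore

$$\begin{aligned}x^+&=\tfrac12x\big(1+\delta(w)+O(|x|)\big),\\ y^+&=x^2\big(\tfrac12(1-\delta(w))Mw+q(w)+\tfrac12bx+O(r)\big).\end{aligned} \tag{4.3}$$

This proves (a). On $Z(H)$, the second system in (4.2) similarly gives

$$\tilde x=\tfrac12ax^2+O(|x|^3),\qquad\tilde y=-y+xMy+bx^3+O(x^4), \tag{4.4}$$

which proves (b).

On $Z(H)$, formula (4.3) reduces to $x^+=x/2+O(x^2)$ and $y^+=\frac12x^3(M\eta+b+O(|x|))$. Thus $\eta^+=O(|x|)$, and the next step is doubled by Lemma 3.2(a). Substitution into (4.4) gives

$$\tilde x=\tfrac18ax^2+O(|x|^3),\qquad\tilde y=-\tfrac18x^3(4M\eta+3b)+O(x^4),$$

and (c) follows. ∎

Let $N(\varepsilon)=\min\{k:r_k\le\varepsilon\}$. Let $\log^*t$ be the number of applications of $\log_2$ needed to bring $t$ to a value at most $1$. Write $Y=E\oplus F$, where $E$ and $F$ are the real spectral subspaces of $\Lambda$ for the eigenvalues of modulus at most $1$ and greater than $1$, respectively.

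**Theorem 4.1** *Let $\Phi$ be four times continuously differentiable near a simple singular solution $\bar u$ satisfying (4.1). Then there is $\bar\kappa>0$ with the following property. For any parameters in Algorithm 3.1 with $\kappa<\bar\kappa$, in particular with $\kappa=0$, there is a set $U$, starlike with respect to $\bar u$ and asymptotically dense, such that the iterates from every $u^0\in U$ converge to $\bar u$. They use no safeguard steps and finitely many damped steps. Moreover, as $\varepsilon\to0$, with bounded terms depending on $u^0$:*

*(a) The R-order of convergence is exactly $\sqrt2$, and*

$$-O(1)\le N(\varepsilon)-2\log_2\log_2(1/\varepsilon)\le\log^*(1/\varepsilon)+O(1).$$

*(b) If the spectral radius of $\Lambda$ is less than $1$, then unit and doubled steps ultimately alternate, $\|u^{k+2}-\bar u\|=O(\|u^k-\bar u\|^2)$, and*

$$N(\varepsilon)=2\log_2\log_2(1/\varepsilon)+O(1).$$

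*(c) If the spectral radius of $\Lambda$ is greater than $1$ and $b\notin E$, then*

$$N(\varepsilon)=2\log_2\log_2(1/\varepsilon)+\log^*(1/\varepsilon)+O(1).$$

For $p\ge2$, cases (b) and (c) together cover an open dense set of triples $(a,b,M)$.

**Proof.** *Step 1: choice of constants.* Choose $\omega>0$ so that, for $\|w\|\le\omega$,

$$1+\delta(w)>0,\quad\|h(w)\|\le\tfrac12,\quad4Mh(w)+3b\ne0,\quad\|R(w)\|\asymp\|w\|. \tag{4.5}$$

Case (c) needs two more conditions. Take norms $|\cdot|$ on $E$ and $F$, and numbers $1<\lambda_0<\lambda_1$, such that $|\Lambda z|\le\lambda_0|z|$ on $E$ and $|\Lambda z|\ge\lambda_1|z|$ on $F$. Rescale the norm on $F$ so that the components of $b$ satisfy $|b_E|<|b_F|$. Put $\mathcal K=\{z:|z_E|\le|z_F|\}$. There are $\mu>1$ and $c_1>0$ such that

$$z\in\mathcal K,\ \ \|z'-\Lambda z\|\le c_1\|z\|\quad\Longrightarrow\quad z'\in\mathcal K,\ \ |z'_F|\ge\mu|z_F|. \tag{4.6}$$

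In this case we also require, for $\|w\|\le\omega$, that

$$\|R'(w)-\Lambda\|\le c_1/2,\qquad4Mh(w)+3b\in\operatorname{int}\mathcal K. \tag{4.7}$$

In all cases, set $\bar\kappa=2|a|\omega$.

*Step 2: an invariant set.* For small $\bar x>0$, let

$$P=\{u:\ 0<|x|\le\bar x,\ \ |x|^{2/3}\le\|w\|\le\omega\}.$$

On $P$ we have $|x|\le\bar x^{1/3}\|w\|$, $\|\eta\|\ge\bar x^{-1/3}$ and $r\lesssim|x|$. So $P$ misses $Z(K)\cup S(K)$, and the step from $u\in P$ is unit. It gives a point $u'\in Z(1)$ with $\eta'=h(w)+O(|x|)$. By (4.5) and Lemma 3.2(b), the step from $u'$ is not damped. This leaves two possibilities.

In a *short cycle*, the step from $u'$ is doubled. Lemma 4.1(b) gives

$$|\tilde x|\asymp x^2,\qquad\tilde w=R(w)+O(|x|)=\Lambda w+O(\|w\|^{3/2}). \tag{4.8}$$

Hence $\|\tilde w\|\asymp\|w\|$, which implies $\|\tilde w\|\ge|\tilde x|^{2/3}$. Also, Lemma 3.2(a) and $\kappa<\bar\kappa$ give

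$$\|\tilde w\|\le\frac{\chi(u')}{2|a|}+O(|x|)\le\omega. \tag{4.9}$$

In a *long cycle*, the step from $u'$ is unit, and a doubled step follows. Lemma 4.1(c) gives

$$|\tilde x|\asymp x^2,\qquad\tilde w=-\frac{x'}a\big(4Mh(w)+3b+O(|x|)\big),\qquad\|\tilde w\|\asymp|x|. \tag{4.10}$$

Either cycle therefore ends in $P$ if $\bar x$ is small. In case (c), conditions (4.6) and (4.7) give more. A long cycle ends with $\tilde w\in\mathcal K$. A short cycle starting with $w\in\mathcal K$ ends with $\tilde w\in\mathcal K$ and $|\tilde w_F|\ge\mu|w_F|$. As slopes in $P$ are nonzero and bounded, a slope in $\mathcal K$ always leads to a further long cycle.

*Step 3: entering $P$.* Let $\Gamma$ consist of $1$ and all finite products of the numbers $\gamma(\theta^i)$ with $i\ge1$ and $\theta^i\ge\underline\alpha$. This set can accumulate only at $0$. Put $E_0=E$ in case (c), and $E_0=\{0\}$ otherwise. Let $G$ be the set of $w\in Y$ such that

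$$1+\delta(w)\ne0,\qquad h(w)\ne0,\qquad4\gamma Mh(w)+3b\notin E_0\quad\text{for all }\gamma\in\Gamma.$$

Each condition removes a proper algebraic subset, because $h(0)=0$, $h'(0)=2M$ and $b\notin E_0$. Locally in the domain of $h$, only finitely many $\gamma$ matter. Thus $G$ is open and dense.

Fix $w\in G$, and let $u^0=(x,xw)$ with $x\neq0$ small. By Lemmas 3.1 and 4.1(a), the first step is unit and leads to a point of some $Z(H)$ with $\eta=h(w)+O(|x|)$. By Lemmas 3.2 and 4.1, one of the following happens next.

- (i) A doubled step gives $|\tilde x|\asymp x^2$ and $\tilde w=R(w)+O(|x|)$. Here $R(w)\neq0$, and $\|\tilde w\|\le\omega$ as in (4.9).
- (ii) Boundedly many damped steps (possibly none), a unit step and a doubled step give $|\tilde x|\asymp x^2$ and $\tilde w=t(z+O(|x|))$. Here $|t|\asymp|x|$ and $z=4\gamma Mh(w)+3b\notin E_0$, for one of finitely many $\gamma\in\Gamma$.

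In both situations, the resulting point lies in $P$ for all small $x$.

In case (c), we also need at least one long cycle after the entry into $P$. Suppose that all cycles are short. In situation (ii), $\Lambda^jz\in\operatorname{int}\mathcal K$ for some $j$. By (4.8), for small $x$ the slope after $j$ cycles lies in $\mathcal K$. This contradicts the end of Step 2.

For situation (i), consider the closed set

$$\Omega=\{z:\|R^j(z)\|\le\omega\text{ for all }j\ge0\}.$$

By (4.6) and (4.7), two of its points cannot differ by a nonzero vector of $\mathcal K$. So $\Omega$ is nowhere dense. The rational map $R$ is a local diffeomorphism on an open dense set, as $R'(0)$ is nonsingular. We may therefore remove $R^{-1}(\Omega)$ from $G$, keeping $G$ open and dense. For each remaining $w$, some iterate $R^j(w)$ with $j\ge1$ lies outside the ball of radius $\omega$. By (4.8), for small $x$ the actual slopes would leave this ball too, contradicting Step 2.

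In all cases, define $U=\{(x,xw):w\in G,\ 0<|x|<x_*(w)\}$, with $x_*(w)>0$ small enough for the above arguments. This set is starlike and asymptotically dense.

*Step 4: counting cycles.* Fix $u^0\in U$. Let cycle $j=0,1,\dots$ start at the point of $P$ described by $x_j$ and $w_j$, and put $\ell_j=\log_2(1/|x_j|)$. Then $\ell_{j+1}=2\ell_j+O(1)$, so $\ell_j\asymp2^j$, since $\bar x$ is small.

Every step of cycle $j$ starts from a point with $|u|\asymp|x_j|$. By (2.2), at these points

$$\log_2\log_2(1/r)=j+O(1),\qquad\chi(u)\gtrsim1/(j+1). \tag{4.11}$$

Short cycles have two steps and long cycles have three. If $L(J)$ is the number of long cycles with index less than $J$, it follows that

$$N(\varepsilon)=2J+L(J)+O(1),\qquad J=\log_2\log_2(1/\varepsilon). \tag{4.12}$$

Let $i<j$ be the indices of two successive long cycles. In cycle $j$, doubling is refused at $u'$. By (4.10), Lemma 3.2(a) and (4.11),

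$$\|w_{i+1}\|\asymp2^{-\ell_i},\qquad\|w_j\|\gtrsim1/(j+1). \tag{4.13}$$

Each short cycle in between multiplies $\|w\|$ by at most a constant $A\ge1$. Hence $2^{\ell_i}\lesssim(j+1)A^j$, and $j\gtrsim2^i$.

If there are infinitely many long cycles, their indices $j_1<j_2<\cdots$ thus satisfy $j_{n+1}/2\ge2^{j_n/2}$ for large $n$. In any case, $L(J)\le\log^*J+O(1)$. Since $\log^*J=\log^*(1/\varepsilon)+O(1)$, the bounds in (a) follow from (4.12). Iteration $k$ belongs to a cycle with index $j=k/2+o(k)$, so $\big(\log(1/\|u^k-\bar u\|)\big)^{1/k}\to\sqrt2$. This completes (a).

In case (b), apply (4.8) in a norm in which $\Lambda$ is a contraction. For some $\mu_0\in(0,1)$ and all large $i$, this gives $\|w_j\|\lesssim\mu_0^{j-i}2^{-\ell_i}$. Now $(j+1)\mu_0^j$ is bounded and $\mu_0^{-i}2^{-\ell_i}\to0$, so (4.13) fails for large $i$. There are thus only finitely many long cycles, and (b) follows from (4.8) and (4.12).

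In case (c), there is a long cycle by Step 3, and hence infinitely many by Step 2. For successive ones,

$$\omega\ge\|w_j\|\gtrsim\mu^{j-i}2^{-\ell_i},$$

so $j\lesssim2^i$. Hence $2j_{n+1}\le2^{2j_n}$ for large $n$, and $L(J)\ge\log^*J-O(1)$. With (a) and (4.12), this proves (c). ∎

**Remark 4.1** The iterated logarithm has a simple origin. In case (c), alternation expands the slope geometrically, until the comparison forces an extra unit step. That step resets the slope to the size of the current error, which is doubly exponentially small. The slope then needs exponentially many cycles to recover, and $j_{n+1}\asymp2^{j_n}$.

Both behaviors occur for the plain choice of the better point.

**Example 4.1** For $0<|\lambda|\le3/2$, let

$$\Phi(u)=\Big(u_1^2+u_1^3,\ \ u_2-\frac\lambda4u_1u_2+u_1^3\Big),\qquad\bar u=0.$$

Identifying $Y$ with $\mathbb R$, we have $a=b=1$, $\delta=q=0$, $h(w)=-\lambda w/2$ and $R(w)=\lambda w$. The conditions of Step 1 hold with $\omega=3/5$. So $\bar\kappa=6/5$, and $\kappa=1$ is covered. For $|\lambda|<1$, the method ultimately alternates. For $1<|\lambda|\le3/2$, it inserts $\log^*k+O(1)$ extra unit steps among its first $k$ iterations.

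For an arbitrary simple singular solution and $\kappa=1$, we have proved only the conclusion of Theorem 3.1. Whether the order $\sqrt2$ is typical for that rule on all generic problems remains open, as does the typical behavior of feedback in higher corank.
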